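# A Variance-Free Proof of the Student Limit for Testing Sequential Causally Ordered Mediation Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing for mediation along an ordered chain of mediators is difficult because the null hypothesis, that a product of two parameters vanishes, is composite. Kundu, Chen and Song (2026) showed that a Sobel statistic, studentized across $Q$ folds of the data, converges to $t_{Q-1}$ at every null parameter value. We give a simpler proof that computes no asymptotic variance. One split of the log-likelihood makes the two estimated factors asymptotically independent, and one classical integral gives the Sobel limit for all three null configurations. The proof also shows that the standard errors need not be consistent. This matters because the variance recursion in the original paper is incorrect for three mediators, including in its own simulation design. A short proof of the accompanying identification formula is included.

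## 1 Introduction

An exposure often acts on an outcome through several intermediate variables that occur in a known order. Prenatal lead exposure, for instance, may alter birth weight, then lipid levels, and finally adolescent body mass. Kundu, Chen and Song (2026), hereafter KCS, study such sequential causally ordered mediators. In their models, the effect that enters the chain at the $k$th mediator is governed by a product $\alpha_k\eta_k$. Their principal result, Theorem 3, states that their Sequentially Ordered Mediation Effect Test (SOMET) has the same Student limit whichever factor is zero.

Several earlier results underlie this theorem. Identification of the pathway effects was developed by Avin et al. (2005), Shpitser and Tchetgen Tchetgen (2016) and Zhou (2022). The statistic of Sobel (1982) has two different null limits (Glonek, 1993). Roy et al. (2024) removed the dependence on the null configuration by splitting the sample and studentizing, a device also used by Ibragimov and Müller (2010). They assume that the two estimated factors are asymptotically independent and normal, with consistently estimated variances. KCS derive the joint limit for a chain by a backward recursion of delta-method expansions and variance calculations. Their argument, completed by the polar-coordinate calculation in Roy et al. (2024), is the simplest earlier proof for general chains that we know.

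This paper makes three contributions. First, we prove Theorem 3 of KCS without the recursive expansions, the variance calculations, or separate limit theories for the regular and singular nulls. Second, the same proof covers standard errors with arbitrary positive limits, so the theorem survives an error that we exhibit in the variance recursion of KCS. Third, we derive their identification formula directly from the structural equations.

The ingredients are classical. Likelihood orthogonality is already used by KCS. The addition rule for reciprocal squares of normal variables is the stability of Lévy's law. Its use for statistics of Sobel's form goes back to Shepp (1964); see also Drton and Xiao (2016, Section 1). Our observation is that this rule, applied with arbitrary nonnegative weights, accounts for both the null configuration and any error in the standard errors. The identification argument is the usual one for structural models with independent errors (Pearl, 2009), and we claim no novelty for it.

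Section 2 sets out the model, Section 3 treats identification, Section 4 treats estimation, and Section 5 contains the main theorem. Theorems 1–3 and Lemma 1 are numbered as their counterparts in KCS. All proofs are in Supplementary Section A, and none uses a result of KCS or of Roy et al. (2024).

## 2 Formulation

### 2.1 Setup

Let $S$ be an exposure, $\boldsymbol W$ a vector of baseline covariates, $M_1,\dots,M_K$ the ordered mediators and $Y$ the outcome. Write $\overline M_k=(M_1,\dots,M_k)$ and $M_{K+1}=Y$. The variables are generated by

$$
S=h_S(\boldsymbol W,\epsilon_S),\qquad M_k=h_k(S,\overline M_{k-1},\boldsymbol W,\epsilon_k),\quad k=1,\dots,K+1,\tag{1}
$$

where the functions are measurable and all variables take values in Euclidean spaces.

**Assumption 1 (Independent errors).** The errors $\epsilon_S,\epsilon_1,\dots,\epsilon_{K+1}$ are mutually independent given $\boldsymbol W$.

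**Remark.** KCS require mutually independent errors and leave their relation to $\boldsymbol W$ implicit. Assumption 1 includes the usual reading, in which the errors are also independent of $\boldsymbol W$. Supplementary Section B.1 shows that some such condition is needed.

### 2.2 Potential Outcomes Paradigm

Fix exposure levels $s_0$ and $\boldsymbol s=(s_1,\dots,s_K)$, and put $s_{K+1}=s_0$. The nested counterfactuals are obtained by using $s_k$ in the $k$th equation:

$$
M_k^*=h_k(s_k,\overline M{}^*_{k-1},\boldsymbol W,\epsilon_k),\quad k=1,\dots,K+1.\tag{2}
$$

Thus $Y^*=M^*_{K+1}$ is the variable written $Y(s_0,\overline M_K(\boldsymbol s))$ by KCS. We suppose that it is integrable. The pathway effects are contrasts of $\Gamma(s_0,\boldsymbol s\mid\boldsymbol W)=\mathbb E(Y^*\mid\boldsymbol W)$ in which one exposure level is changed.

## 3 Methodology for Continuous and Discrete Outcomes

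### 3.1 Identification of Causal Mediation Estimands

**Theorem 1.** *Under Assumption 1,*

$$
\Gamma(s_0,\boldsymbol s\mid\boldsymbol W)=\int\mathbb E(Y\mid S=s_0,\overline M_K=\overline m_K,\boldsymbol W)\prod_{k=1}^K dF_{M_k}(m_k\mid S=s_k,\overline M_{k-1}=\overline m_{k-1},\boldsymbol W)\tag{3}
$$

*almost surely, for the versions of the conditional laws supplied by (1). Arbitrary versions may be used if, for every $k\le K+1$, the law of $(s_k,\overline M{}^*_{k-1},\boldsymbol W)$ is absolutely continuous with respect to that of $(S,\overline M_{k-1},\boldsymbol W)$.*

The proof is in Supplementary Section A.1. It does not need the five groups of ignorability conditions in Assumption 4 of KCS. The last sentence of the theorem is the usual overlap condition. When it fails, as it does for a continuous exposure, (3) has a meaning only after versions are chosen.

### 3.2 Linear Hierarchical Models

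From now on the mediators follow

$$
M_k=\alpha_kS+\sum_{j<k}\xi_{k|j}M_j+\boldsymbol\delta_k^T\boldsymbol W+\epsilon_k,\qquad \epsilon_k\mid\boldsymbol W\sim\mathcal N(0,\sigma_{M_k}^2).\tag{4}
$$

The outcome follows a normal linear, probit, logistic, Poisson or negative binomial regression with linear predictor $\gamma_SS+\sum_k\beta_kM_k+\boldsymbol\delta_Y^T\boldsymbol W$. The composite effect of $M_k$, denoted $\eta_{M_k\leadsto Y}$ by KCS, is defined by

$$
\eta_k=\beta_k+\sum_{j=k+1}^K\xi_{j|k}\eta_j,\qquad k=K,\dots,1.\tag{5}
$$

Solving (5) for $\beta_k$ and collecting terms gives

$$
\sum_{k=1}^K\beta_kM_k^*=\sum_{k=1}^K\eta_k\Big(M_k^*-\sum_{j<k}\xi_{k|j}M_j^*\Big)=\sum_{k=1}^K\eta_k\big(\alpha_ks_k+\boldsymbol\delta_k^T\boldsymbol W+\epsilon_k\big).
$$

Hence, for every outcome type, $s_k$ enters the counterfactual linear predictor only through $\alpha_k\eta_ks_k$.

## 4 Estimation

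The data are $n$ independent copies of $(\boldsymbol W,S,\overline M_K,Y)$. Let $\theta_j$ contain the parameters of the $j$th regression, including any variance or dispersion parameter, and let $\theta=(\theta_1,\dots,\theta_{K+1})$. Given $(S,\boldsymbol W)$, the log-likelihood of one observation is

$$
\ell(\theta)=\ell_1(\theta_1)+\dots+\ell_{K+1}(\theta_{K+1}).\tag{6}
$$

KCS impose the standard regularity conditions for maximum likelihood (Newey and McFadden, 1994). We use only the following consequence of them.

**Assumption 2 (Regularity).** The information matrix $\mathcal I=-\mathbb E\nabla^2\ell(\theta)$ is finite and positive definite, and the maximum likelihood estimator satisfies $n^{1/2}(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$.

Fix $k\in\{1,\dots,K\}$ and abbreviate $\alpha=\alpha_k$ and $\eta=\eta_k$. Let $\widehat\alpha$ and $\widehat\eta$ be their values at $\widehat\theta$.

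**Theorem 2.** *Under Assumption 2 there are constants $\sigma_\alpha,\sigma_\eta>0$ such that*

$$
n^{1/2}\left(\frac{\widehat\alpha-\alpha}{\sigma_\alpha},\frac{\widehat\eta-\eta}{\sigma_\eta}\right)\xrightarrow{d}(Z_1,Z_2),
$$

*where $Z_1$ and $Z_2$ are independent standard normal variables.*

The proof is in Supplementary Section A.2. Theorem 2 of KCS also asserts a recursion for $\sigma_\eta^2$, which omits some covariances. In the example of Supplementary Section B.2 it gives $3$ when the true variance is $1$. The correct value is $\nabla\eta^T\mathcal I^{-1}\nabla\eta$, but we need only its positivity.

## 5 Inference

### 5.1 Hypothesis Testing Problem

By Section 3.2, absence of the pathway $S\to M_k\leadsto Y$ is the hypothesis

$$
H_0:\ \alpha\eta=0.
$$

It has three configurations: only $\alpha$ is zero, only $\eta$ is zero, or both are zero.

### 5.2 Classical Sobel's Test

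Given standard errors $\widehat\sigma_\alpha$ and $\widehat\sigma_\eta$, define

$$
T_\alpha=\frac{n^{1/2}\widehat\alpha}{\widehat\sigma_\alpha},\qquad T_\eta=\frac{n^{1/2}\widehat\eta}{\widehat\sigma_\eta},\qquad T=\frac{T_\alpha T_\eta}{(T_\alpha^2+T_\eta^2)^{1/2}}.\tag{7}
$$

Here and below, a statistic may be given any value on the event that it is undefined. Under our assumptions these events have probability tending to zero.

**Assumption 3 (Convergent standard errors).** The statistics $\widehat\sigma_\alpha$ and $\widehat\sigma_\eta$ converge in probability to constants $c_\alpha,c_\eta\in(0,\infty)$.

KCS assume the special case $c_\alpha=\sigma_\alpha$, $c_\eta=\sigma_\eta$.

**Lemma 1.** *Suppose that Assumptions 2–3 and $H_0$ hold, and put*

$$
a=\frac{c_\alpha}{\sigma_\alpha}\mathbf 1\{\alpha=0\},\qquad b=\frac{c_\eta}{\sigma_\eta}\mathbf 1\{\eta=0\}.
$$

*Then $a+b>0$ and $T\xrightarrow{d}\mathcal N\{0,(a+b)^{-2}\}$.*

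The proof is in Supplementary Section A.3. With consistent standard errors, $a+b$ counts the vanishing factors, which gives the familiar variances $1$ and $1/4$.

### 5.3 Sequentially Ordered Mediation Effect Test (SOMET)

Partition the observations, independently of their values, into $Q$ folds of sizes $n_1,\dots,n_Q$. Compute (7) by the same rule in each fold, obtaining $T_1,\dots,T_Q$ with mean $\overline T$. The SOMET statistic, defined for $Q\ge2$, is

$$
\widetilde T=\frac{Q^{1/2}\,\overline T}{\big\{\sum_{q=1}^Q(T_q-\overline T)^2/(Q-1)\big\}^{1/2}}.\tag{8}
$$

**Theorem 3.** *Fix $K\ge1$, $k\in\{1,\dots,K\}$ and $Q\ge2$. Under Assumptions 2–3 and $H_0$,*

$$
\widetilde T\xrightarrow{d}t_{Q-1}\qquad\text{as }\min_q n_q\to\infty.
$$

*In particular, this holds for equal folds as $n\to\infty$.*

The proof is in Supplementary Section A.4. Taking consistent standard errors gives Theorem 3 of KCS for all of their outcome models. One may also use their variance recursion whenever its value is positive, or simply take $\widehat\sigma_\alpha=\widehat\sigma_\eta=1$. The choice can affect power, but it does not affect the null limit.

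## 6 Concluding Remarks

Table 1 compares the two proofs of Theorem 3. Most of the reduction in length occurs in its first two rows. For Lemma 1 alone, our argument and that of Roy et al. (2024) have similar length. Ours covers all null configurations with one formula and removes the consistency hypothesis, which was the reason to calculate the variances.

**Table 1.** Steps in the proof of Theorem 3.

| Step | KCS with Roy et al. (2024) | Present proof |
|---|---|---|
| Joint limit of $(\widehat\alpha,\widehat\eta)$ | Recursive expansions and three families of independence relations | One likelihood split and one delta method |
| Asymptotic variances | Computed recursively and estimated consistently | Neither step is needed |
| Limit of $T$ | Delta method for one zero factor, polar coordinates for two | One formula and one integral |
| Limit of $\widetilde T$ | Student's theorem | Student's theorem |

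Like the original, Theorem 3 concerns a fixed parameter value, a fixed $Q$ and a single partition. We make no claim about a growing number of folds or about the Cauchy combination of repeated partitions, both of which KCS use in practice.

# Supplementary Materials

## A Proof of Main Results

We use the continuous mapping theorem, Slutsky's lemma and the delta method (van der Vaart, 1998, Chapters 2–3), together with two other textbook facts.

- The law of a nonnegative random variable is determined by its Laplace transform (Feller, 1971, Section XIII.1).
- The statistic (8), computed from $Q\ge2$ independent $\mathcal N(0,v)$ variables with $v>0$, has law $t_{Q-1}$ (Student, 1908).

Sections A.2–A.4 form the complete proof of the main theorem.

### A.1 Proof of Theorem 1

Condition on $\boldsymbol W=\boldsymbol w$. In both (1) and (2), the $k$th variable has the form $h_k(U,\boldsymbol w,\epsilon_k)$. The input $U$ is a function of earlier errors, so it is independent of $\epsilon_k$. In both systems, therefore, the law of $h_k(u,\boldsymbol w,\epsilon_k)$ is a conditional law of the $k$th variable given $U=u$. These are the versions supplied by (1). Factoring the joint law of $(M_1^*,\dots,M_K^*,Y^*)$ into these conditional laws and integrating the last coordinate gives (3).

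Any other version differs only on a null set of observed inputs. Under the absolute continuity condition, that set is also null for the counterfactual inputs, so the integral is unchanged almost surely. ∎

### A.2 Proof of Theorem 2

Split $\theta$ into the blocks $(\theta_1,\dots,\theta_k)$ and $(\theta_{k+1},\dots,\theta_{K+1})$. By (6), the mixed second derivatives of $\ell$ between the blocks vanish. Hence $\mathcal I$ and $\mathcal I^{-1}$ are block diagonal.

The parameter $\alpha$ is a coordinate of the first block. By (5), $\eta$ is a polynomial in the second block, with $\partial\eta/\partial\beta_k=1$. Their gradients are thus nonzero and supported on different blocks. The delta method gives a centered bivariate normal limit with zero covariance, and its variances are positive because $\mathcal I^{-1}$ is positive definite. ∎

### A.3 Proof of Lemma 1

With probability tending to one, (7) can be written as

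$$
T=\operatorname{sgn}(\widehat\alpha)\operatorname{sgn}(\widehat\eta)\,\big(T_\alpha^{-2}+T_\eta^{-2}\big)^{-1/2}.
$$

By Theorem 2 and Assumption 3, the pair $(\operatorname{sgn}\widehat\alpha,\,1/T_\alpha)$ converges in distribution to $(\operatorname{sgn}Z_1,\,a/Z_1)$ if $\alpha=0$. Otherwise it converges to the constant $(\operatorname{sgn}\alpha,\,0)$, and $a=0$. The same holds for $\eta$, with $b$ and $Z_2$. These limits hold jointly by Slutsky's lemma and the continuous mapping theorem, since $Z_1Z_2\ne0$ almost surely. Under $H_0$ we have $a+b>0$, so

$$
T\xrightarrow{d}\zeta\,V^{-1/2},\qquad V=\frac{a^2}{Z_1^2}+\frac{b^2}{Z_2^2},
$$

where $\zeta$ is the product of the two limiting signs. At least one of these is $\operatorname{sgn}Z_1$ or $\operatorname{sgn}Z_2$. Hence $\zeta$ is a fair sign independent of $V$.

To find the law of $V$, let $Z$ be standard normal and put $L(t)=\mathbb E\exp\{-t^2/(2Z^2)\}$ for $t\ge0$. For $t>0$, the classical substitution $z\mapsto t/z$ gives

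$$
-L'(t)=\sqrt{\frac2\pi}\int_0^\infty\frac t{z^2}\exp\Big(-\frac{t^2}{2z^2}-\frac{z^2}2\Big)\,dz=L(t).
$$

Differentiation under the expectation is valid because $tz^{-2}e^{-t^2/(2z^2)}\le1/t$. Since $L(0+)=L(0)=1$, we obtain $L(t)=e^{-t}$. Consequently,

$$
\mathbb E\,e^{-t^2V/2}=L(at)L(bt)=L\{(a+b)t\},\qquad t\ge0.
$$

Thus $V$ has the law of $(a+b)^2/Z^2$, and $\zeta V^{-1/2}$ has the law of $Z/(a+b)$. ∎

### A.4 Proof of Theorem 3

The folds are independent random samples from the same distribution. By Lemma 1, $(T_1,\dots,T_Q)$ converges to a vector of independent $\mathcal N\{0,(a+b)^{-2}\}$ variables. The function in (8) is continuous except where all coordinates coincide, which is a null set for this limit. The continuous mapping theorem and Student's theorem give $\widetilde T\xrightarrow{d}t_{Q-1}$. ∎

## B Additional Examples

Neither example is used in the proofs above.

### B.1 The Role of the Covariates in Assumption 1

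Let $K=1$ and let $\epsilon_S,\epsilon_1,\epsilon_2,\epsilon'$ be independent standard normal variables. Put

$$
W=\epsilon_S+\epsilon_1+\epsilon',\qquad S=\epsilon_S,\qquad M_1=\epsilon_1,\qquad Y=M_1+\epsilon_2.
$$

Here $M_1(s)=M_1$, and $Y(s,m)=m+\epsilon_2$ is independent of $(S,M_1,W)$. The consistency and ignorability assumptions of KCS therefore hold. However, the left side of (3) is $W/3$ and the right side is $(W-s_1)/2$. Marginal independence of the errors is not sufficient.

### B.2 The Variance Recursion

Let $\Sigma$ be the asymptotic covariance matrix of $n^{1/2}(\widehat\beta-\beta)$, and let $\sigma^2_{\xi_{j|k}}$ be the asymptotic variance of $n^{1/2}(\widehat\xi_{j|k}-\xi_{j|k})$. Theorem 2 of KCS asserts that the asymptotic variance of $n^{1/2}(\widehat\eta_k-\eta_k)$ is

$$
v_k=\Sigma_{kk}+\sum_{j>k}\big(\xi_{j|k}^2v_j+\eta_j^2\sigma^2_{\xi_{j|k}}+2\xi_{j|k}\Sigma_{kj}\big).\tag{9}
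$$

Take their linear simulation design with $K=3$, all $\xi_{j|k}=1$, all $\beta_k=0$ and all error variances equal to $4$. The residual of $\overline M_3$ after linear projection on $(S,W)$ is $A^{-1}(\epsilon_1,\epsilon_2,\epsilon_3)^T$, with $A$ as below. The least squares covariance formula gives

$$
A=\begin{pmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{pmatrix},\qquad
\Sigma=4\,(4A^{-1}A^{-T})^{-1}=A^TA=\begin{pmatrix}3&0&-1\\0&2&-1\\-1&-1&1\end{pmatrix}.
$$

At $\beta=0$, the derivatives of $\eta_1$ with respect to the $\xi_{j|k}$ vanish, and its gradient in $\beta$ is $g=(1,1,2)^T$. The true variance is therefore $g^T\Sigma g=\|Ag\|^2=1$. In contrast, (9) gives

$$
v_3=1,\qquad v_2=2+(1-2)=1,\qquad v_1=3+(1+0)+(1-2)=3.
$$

Suppose that $\widehat\sigma_\eta^2$ is the plug-in estimate from (9) and that $\widehat\sigma_\alpha$ is consistent. Then Lemma 1 applies with $b=\sqrt3$. The limiting variance of Sobel's statistic for $k=1$ is $1/3$ when $\alpha_1\ne0$ and $(1+\sqrt3)^{-2}$ when $\alpha_1=0$. The earlier proof, which rests on the variances $1$ and $1/4$, does not cover this statistic. Theorem 3 shows that its studentized version still converges to $t_{Q-1}$.
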